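\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\begin{frontmatter}

\title{Sampling-Free Support Vector Machines and Twin Support Vector Machines: Error $O(1/T^3)$ after $T$ Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic gradient solvers for support vector machines (SVM) and twin support vector machines (TWSVM) store nothing per sample, but their accuracy depends on the sampling. We ask how many passes over the data are needed when the guarantee must hold surely. For SVM with penalty $c$, samples of norm at most $M$ and no unregularized bias, we give a deterministic method that reaches objective error $\varepsilon$ in $O((c^2M^2/\varepsilon)^{1/3})$ passes, in exact arithmetic. Accelerated smoothing has exponent $1/2$. For TWSVM, one logarithmic term is added. A pass computes one value and one gradient of a smoothed objective, and all other work and storage are independent of the number of samples. For $cM^2\geq4$, $\varepsilon<c/8$ and high dimension, the SVM bound is optimal up to a constant among deterministic methods that see the data through margin-weighted sums.

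The result follows from a general theorem. Let a smooth $1$-strongly convex function have curvature at most a fixed unknown matrix with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$. Then $O(\sqrt{\lambda_{k+1}}+k\ln\lambda_1)$ values and gradients reduce a given error bound by a constant factor, for all $k$ at once. Thus the insensitivity of conjugate gradients to a few large eigenvalues extends to nonquadratic functions.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Support vector machines (SVM) \cite{SVM} classify with one hyperplane, and twin support vector machines (TWSVM) \cite{TWSVM,TBSVM} classify with two nonparallel ones. Both are trained by minimizing a regularized hinge loss. When the samples do not fit in memory, a solver should read them from a stream, spend one inner product and one vector addition on each, and then forget them.

PEGASOS \cite{PEGASOS} works in this way, and its guarantee is probabilistic. Wang et al.\ \cite{SGTSVM} observed that it suffers when the sampling misses important samples. They proposed a stochastic gradient TWSVM (SGTSVM) with the aim of replacing almost sure guarantees by sure ones. Their sure bound on the objective, for runs that use the samples of each class equally often, contains a constant that does not tend to zero \cite[Corollary 3.1]{SGTSVM}. This leaves a basic question: how fast can a solver converge surely, on every dataset, if it keeps no record of individual samples?

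The standard answer is an error of order $1/T^2$ after $T$ passes, obtained by smoothing the hinge loss and accelerating \cite{Smoothing}. No deterministic method does better on general sums of Lipschitz strongly convex functions, even with proximal oracles \cite{WS}. However, each sample of an SVM bends the objective in only one direction. The curvature of the smoothed loss is therefore bounded by a matrix whose \emph{trace} is small. Conjugate gradients exploit this for quadratic losses. For the hinge loss the Hessian changes abruptly whenever samples cross the margin, so the polynomial arguments behind conjugate gradients do not apply.

In this paper, we show that an upper bound on the curvature is enough. We call the resulting solver the accelerated cutting-plane TWSVM (ACTSVM); it includes SVM as a special case. All results are in exact real arithmetic. The contributions are the following.

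\noindent
(i) We give a first-order method for smooth strongly convex functions whose cost adapts to the whole spectrum of an unknown curvature bound (Theorem \ref{main}). No continuity of the Hessian is assumed. For every spectrum, the cost of reducing the error fourfold is optimal among deterministic methods up to a logarithm of the condition number (Theorem \ref{lowspec}).

\noindent
(ii) For samples of bounded norm and fixed penalties, ACTSVM has error $O(1/T^3)$ after $T$ passes, whatever the dimension and the number of samples (Theorem \ref{svm}). Its output does not depend on the order of the samples.

\noindent
(iii) A pass takes time linear in the size of the data. In dimension $d$, the remaining work is $O(dT^2)+T^{O(1)}$ and the storage is $O(dT)+T^{O(1)}$.

\noindent
(iv) In high dimension, and when the hinge penalty is not too small, the exponent $3$ cannot be improved by any deterministic method that sees the data through margin-weighted sums (Theorem \ref{lowsvm}).

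Section 2 fixes the problems and reviews earlier work. Section 3 presents the method and all proofs. Section 4 compares the guarantees, and Section 5 concludes.

\section{Related Works}
There are $m$ samples $x_i\in R^n$ with labels $y_i\in\{+1,-1\}$, of which $m_1$ are positive and $m_2$ are negative. We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$ and $\ln_+t=(\ln t)_+$. The symbol $\nnz$ denotes $m$ plus the number of nonzero entries of the data. Constants in $O(\cdot)$ are absolute in all theorems. Arithmetic operations, square roots and logarithms have unit cost.

\subsection{SVM and TWSVM}
The SVM problem solved by PEGASOS is
\begin{equation}\label{SVMP}
\min_w~\frac12\|w\|^2+\frac cm\sum_{i=1}^m(1-y_iw^\top x_i)_+ .
\end{equation}
For TWSVM, put $u=(w^\top,b)^\top$, and let $z_i$ and $\hat z_j$ be the positive and negative samples with a coordinate $1$ appended. In the regularized form of \cite{TBSVM,SGTSVM}, the first hyperplane solves
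\begin{equation}\label{TW}
\min_{u\in R^d}~f(u)=\frac12\|u\|^2+\frac{c_1}{2m_1}\sum_{i=1}^{m_1}(u^\top z_i)^2+\frac{c_2}{m_2}\sum_{j=1}^{m_2}(1+u^\top\hat z_j)_+ .
\end{equation}
The second problem has the same form after exchanging the classes and the sign of $u$. We allow arbitrary vectors $z_i,\hat z_j\in R^d$ of norm at most a known number $M$. Then \eqref{SVMP} is the case $c_1=0$, $c_2=c$, $\hat z_j=-y_jx_j$, with the last sum running over all samples. We write $f^*=\min f$ and
\[
\kappa=c_2^2M^2/\varepsilon,
\]
where $\varepsilon$ is the required objective error.

\subsection{Solvers with Sure Guarantees}
Incremental subgradient methods solve \eqref{SVMP} in about $\kappa$ passes, whatever the order within each pass; see \cite{NB} and the overview in \cite{LZ}. Bundle methods need $O(\kappa)$ full subgradients \cite{BMRM}. Smoothing with acceleration needs $O(\kappa^{1/2})$ full gradients \cite{Smoothing,AH}.

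The order $\kappa^{1/3}$ is known, up to logarithms, under stronger access to the data. Ball acceleration \cite{Ball} gives this number of Newton-type steps for a smoothed loss, and each step solves linear systems in a newly weighted second-moment matrix. The closest work is that of Karmarkar, O'Carroll and Sidford \cite{KOS1,KOS2}. They solve several classes of matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix--vector products, which corresponds to $\kappa^{1/3}$ in our scaling. Kornowski and Shamir \cite{KS} proved lower bounds with that exponent. The matrix-game methods use the bilinear structure: they build a low-rank model of the data matrix and solve auxiliary problems with a variable for every sample. Their storage and auxiliary work grow with $m$. Our method sees only values and gradients, and it also applies to functions with no underlying data matrix.

\subsection{Gradient Methods and the Spectrum}
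On a quadratic, conjugate gradients pay about one iteration for each outlying large eigenvalue \cite{AL}. Liu et al.\ \cite{Liu} obtain cube-root bounds for quadratics with bounded trace, and treat nonquadratic functions under a Lipschitz Hessian. If a known low-dimensional block of variables is badly conditioned, an accelerated method can be nested inside a cutting-plane method \cite{Gladin}. This multiplies the two costs. In Theorem \ref{main} they are added, and the block is unknown. We know of no earlier bound of this kind for general smooth convex functions.

Our ingredients have well-known sources. The query point is Nesterov's convex combination \cite{Nesterov}. Acceleration has been combined with cutting planes by Lan \cite{Lan} and by Bubeck and Lee \cite{BL}. Changing the metric along gradient differences goes back to Shor \cite{Shor}. Our center is a regularized version of the inscribed ellipsoid center of Tarasov, Khachiyan and Erlikh \cite{TKE}, and Lemma \ref{cut} adapts their volume argument. Its Gaussian objective also appears in confidence-weighted learning \cite{CW}. The step that joins these ingredients is Lemma \ref{deep}: a failed accelerated step gives a cut that keeps a whole ellipsoid of the learned metric around the solution.

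\section{ACTSVM}
We first describe the method, and then prove the upper and lower bounds.

\subsection{Linear Formation}
For $\nu>0$, let $\phi_\nu(t)$ equal $0$ for $t\leq0$, $t^2/(2\nu)$ for $0\leq t\leq\nu$, and $t-\nu/2$ for $t\geq\nu$. Let $F_\nu$ be the objective of \eqref{TW} with $(\cdot)_+$ replaced by $\phi_\nu$. Then
\begin{equation}\label{sandwich}
f-c_2\nu/2\leq F_\nu\leq f .
\end{equation}
One pass over the samples gives $F_\nu(u)$ and $\nabla F_\nu(u)$.

The inner routine applies to any differentiable $F:R^d\to R$ for which there is a symmetric matrix $H$ with
\begin{equation}\label{class}
\frac12\|s\|^2\leq F(u+s)-F(u)-\nabla F(u)^\top s\leq\frac12s^\top Hs\qquad\text{for all }u,s .
\end{equation}
Necessarily $H\succeq I$. The routine does not know $H$. An \emph{evaluation} returns the value and gradient of $F$ at one point. Since $\phi_\nu'$ is $(1/\nu)$-Lipschitz, $F_\nu$ satisfies \eqref{class} with
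\begin{equation}\label{Hnu}
H=I+\frac{c_1}{m_1}\sum_iz_iz_i^\top+\frac{c_2}{\nu m_2}\sum_j\hat z_j\hat z_j^\top,\qquad
\tr(H-I)\leq\Big(c_1+\frac{c_2}{\nu}\Big)M^2 .
\end{equation}

The routine maintains a polyhedron $\cP\subseteq R^d$. A pair $(p,C)$ with $C\succ0$ is \emph{admissible} for $\cP$ if the ellipsoid $\{p+C^{1/2}\xi:\|\xi\|\leq1\}$ lies in $\cP$. Equivalently,
\[
a^\top p+\sqrt{a^\top Ca}\leq\gamma
\]
for every inequality $a^\top\xi\leq\gamma$ defining $\cP$. Put
\[
\Phi(p,C)=\frac12\big(\|p\|^2+\tr C-d-\ln\det C\big),
\]
the Kullback--Leibler divergence of the Gaussian with mean $p$ and covariance $C$ from the standard Gaussian. Let $\Phi^*(\cP)$ be the infimum of $\Phi$ over admissible pairs, or $+\infty$ if there are none. Thus $\Phi^*(R^d)=\Phi(0,I)=0$.

Given an integer $N\geq1$, a \emph{centering call} returns either an admissible pair with $\Phi(p,C)\leq\Phi^*(\cP)+0.01$, or a correct report that $\Phi^*(\cP)>19N$. It does not touch the data, and Lemma \ref{work} shows how to carry it out. The routine is Algorithm \ref{alg}.

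\begin{algorithm}[htb]
\caption{Reduce$(F,u_0,\Delta)$.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $F$ satisfying \eqref{class}, a point $u_0$, and $\Delta>0$ with $F(u_0)-\min F\leq\Delta$.
\ENSURE A point with error at most $\Delta/4$.
\STATE Set $N=1$.
\STATE Start a \emph{trial}: set $u=u_0$, $Q=2N^2I$, $\cP=R^d$, $p=0$ and $\sigma=\sqrt{\Delta/(16N)}$.
\STATE Set $v=(1-\frac1N)u+\frac1N(u_0+\sigma p)$ and $g=\nabla F(v)$. If $g=0$, return $v$. Set $s=-\frac12Q^{-1}g$ and $q=\nabla F(v+s)-g$.
\STATE \emph{Metric step.} If $q^\top s>s^\top Qs$, do the following. Replace $Q$ by $Q+qq^\top/(q^\top Q^{-1}q)$. If this is metric step number $6N+1$ of the trial, double $N$ and go to 2; otherwise go to 3.
\STATE \emph{Descent step.} If $F(v+s)\leq F(u)-\Delta/(8N)$, set $u=v+s$ and go to 3.
\STATE \emph{Cut.} Replace $\cP$ by $\cP\cap\{\xi:g^\top\xi\leq g^\top p\}$. If this is cut number $190N+1$ of the trial, return $u$.
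\STATE Make a centering call. If it reports $\Phi^*(\cP)>19N$, return $u$. Otherwise take the new $p$ from its pair and go to 3.
\end{algorithmic}
\end{algorithm}

ACTSVM calls this routine while decreasing the smoothing parameter, as in \cite{AH}. It starts from $u^{(0)}=0$. For $t=0,1,\ldots$, it sets
\begin{equation}\label{outer}
\delta_t=\frac{c_2^2M^2}{2^{t+1}},\qquad\nu_t=\frac{2\delta_t}{5c_2},\qquad
u^{(t+1)}=\text{Reduce}\Big(F_{\nu_t},u^{(t)},\frac{6\delta_t}5\Big).
\end{equation}
It outputs the first $u^{(t)}$ with $\delta_t\leq\varepsilon$.

\subsection{Nonlinear Formation}
The nonlinear model of \cite{SGTSVM} uses surfaces $K(x,\tilde X)^\top w+b=0$, where $K$ is a kernel and $\tilde X$ is a fixed set of reference samples. Its regularizer is again $\|w\|^2+b^2$. It is therefore problem \eqref{TW} for the vectors $(K(x,\tilde X)^\top,1)^\top$. The upper bounds below apply with $d=|\tilde X|+1$ and with $M$ bounding these vectors. The kernel evaluations are added to the cost of a pass.

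\subsection{Analysis}
Let $\lambda_1\geq\cdots\geq\lambda_d\geq1$ be the eigenvalues of $H$, and put $\lambda_{d+1}=1$. Define
\begin{equation}\label{NH}
N(H)=\min\Big\{N\in[1,\infty):~\sum_{j=1}^d\ln_+\frac{\lambda_j}{N^2}\leq N\Big\}.
\end{equation}
The sum is continuous and nonincreasing in $N$, so the inequality holds for all $N\geq N(H)$. In the four lemmas, the input requirements of Algorithm \ref{alg} are assumed, $u^*$ is the minimizer of $F$, and $F^*=F(u^*)$.

We begin by counting metric steps.

\begin{lem}\label{metric}
After $k$ metric steps of a trial, $\det(Q/(2N^2))=2^k$ and
\[
k\leq6\sum_j\ln_+(\lambda_j/N^2).
\]
In particular, $N$ is not doubled once $N\geq N(H)$.
\end{lem}

\begin{proof}
Each update doubles $\det Q$, by the matrix determinant lemma. At a metric step $q^\top s>s^\top Qs>0$. The Cauchy--Schwarz inequality gives $(q^\top s)^2\leq(q^\top Q^{-1}q)(s^\top Qs)$, and hence $q^\top s\leq q^\top Q^{-1}q$.

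The function $\xi\mapsto F(H^{-1/2}\xi)$ is convex and $1$-smooth, so its gradient is cocoercive \cite[Theorem 2.1.5]{Nesterov}. This means that $q^\top H^{-1}q\leq q^\top s$. Therefore
\[
\tr\Big(H^{-1}\frac{qq^\top}{q^\top Q^{-1}q}\Big)\leq1 .
\]
After $k$ steps we thus have $Q=2N^2I+B$ with $B\succeq0$ and $\tr(H^{-1}B)\leq k$. In an orthonormal eigenbasis of $H$, write $B_{jj}=\lambda_j\beta_j$. Then $\beta_j\geq0$ and $\sum_j\beta_j\leq k$. By Hadamard's inequality,
\[
2^k\leq\prod_j\Big(1+\frac{\lambda_j\beta_j}{2N^2}\Big)
\leq\prod_j\max\Big\{1,\frac{\lambda_j}{N^2}\Big\}\Big(1+\frac{\beta_j}2\Big).
\]
Taking logarithms gives $k(\ln2-\frac12)\leq\sum_j\ln_+(\lambda_j/N^2)$, and $\ln2-\frac12>\frac16$.
\end{proof}

Next, every cut raises $\Phi^*$ by an amount that does not depend on the dimension.

\begin{lem}\label{cut}
Let $(p,C)$ be admissible for $\cP$ with $\Phi(p,C)\leq\Phi^*(\cP)+0.01$. Let $g\neq0$ and $\cP'=\cP\cap\{\xi:g^\top\xi\leq g^\top p\}$. Then $\Phi^*(\cP')\geq\Phi^*(\cP)+0.1$.
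\end{lem}

\begin{proof}
Let $(p',C')$ be admissible for $\cP'$; if there is no such pair, the claim is trivial. By simultaneous diagonalization, $C=AA^\top$ and $C'=AD^2A^\top$, with $A$ invertible and $D$ positive diagonal. Put
\[
\bar p=\frac{p+p'}2,\qquad h=p-p',\qquad\rho=\frac{\|DA^\top g\|}{\|A^\top g\|}.
\]
For an inequality $a^\top\xi\leq\gamma$ defining $\cP$, consider the slacks
\[
\ell=\gamma-a^\top p\geq\|A^\top a\|,\qquad\ell'=\gamma-a^\top p'\geq\|DA^\top a\| .
\]
We construct $\bar C\succ0$ such that
\begin{align}
a^\top\bar Ca&\leq(\ell+\ell')^2/4\quad\text{for every such inequality},\label{c1}\\
\|\bar p\|^2+\tr\bar C&\leq\tfrac12\big(\|p\|^2+\tr C+\|p'\|^2+\tr C'\big),\label{c2}\\
\det\bar C&\geq\tfrac98\sqrt{\det C\det C'} .\label{c3}
\end{align}

Suppose first that $\rho\leq1/2$. Take $\bar C=\frac14A(I+D)^2A^\top$. The triangle inequality gives \eqref{c1}. Convexity of $\|\cdot\|^2$ and $\frac14(I+D)^2\preceq\frac12(I+D^2)$ give \eqref{c2}. Moreover,
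\[
\frac{\det\bar C}{\sqrt{\det C\det C'}}=\prod_j\frac{(1+D_{jj})^2}{4D_{jj}} .
\]
Every factor is at least $1$. Some $D_{jj}$ is at most $\rho\leq1/2$, and its factor is at least $9/8$. This proves \eqref{c3}.

Suppose now that $\rho>1/2$. Take $\bar C=G+\frac14hh^\top$, where $G=ADA^\top$. We have $a^\top Ga\leq\|A^\top a\|\,\|DA^\top a\|\leq\ell\ell'$ and $a^\top h=\ell'-\ell$, which give \eqref{c1}. The identity $\|\bar p\|^2+\frac14\|h\|^2=\frac12(\|p\|^2+\|p'\|^2)$ and $D\preceq\frac12(I+D^2)$ give \eqref{c2}. Admissibility of $(p',C')$ for the new inequality says that $g^\top h\geq\|DA^\top g\|$. Hence
\[
h^\top G^{-1}h\geq\frac{(g^\top h)^2}{g^\top Gg}\geq\frac{\|DA^\top g\|^2}{\|A^\top g\|\,\|DA^\top g\|}=\rho>\frac12 .
\]
Since $\det G=\sqrt{\det C\det C'}$ and $\det\bar C=(1+\frac14h^\top G^{-1}h)\det G$, we get \eqref{c3}.

In both cases $(\bar p,\bar C)$ is admissible for $\cP$ by \eqref{c1}. By \eqref{c2} and \eqref{c3},
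\[
2\Phi^*(\cP)\leq2\Phi(\bar p,\bar C)\leq\Phi(p,C)+\Phi(p',C')-\ln\tfrac98 .
\]
Thus $\Phi(p',C')\geq\Phi^*(\cP)+\ln\frac98-0.01\geq\Phi^*(\cP)+0.1$.
\end{proof}

On the other hand, $\Phi^*$ stays small until the target accuracy is reached.

\begin{lem}\label{deep}
Consider a moment of a trial at which at most $6N$ metric steps have been made and $F(u)-F^*>\Delta/4$. Then $\Phi^*(\cP)\leq19N$.
\end{lem}

\begin{proof}
Let $\bar Q$ be the matrix $Q$ at this moment, and put
\[
p^*=(u^*-u_0)/\sigma,\qquad C^*=2N^2\bar Q^{-1}.
\]
We show that $(p^*,C^*)$ is admissible. Fix a cut made so far, and let $u,p,v,g,s,q,Q$ denote the values when it was made. Within a trial $F(u)$ never increases and $Q$ never decreases. So $F(u)-F^*>\Delta/4$ and $Q\preceq\bar Q$.

There was no metric step, so $q^\top s\leq s^\top Qs$. Also $g^\top s=-2s^\top Qs$. By convexity,
\[
F(v+s)\leq F(v)+(g+q)^\top s\leq F(v)-s^\top Qs=F(v)-\tfrac14g^\top Q^{-1}g .
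\]
There was no descent step either. Hence
\begin{equation}\label{high}
F(v)>F(u)-\frac{\Delta}{8N}+\frac14g^\top Q^{-1}g .
\end{equation}
The point $v^*=(1-\frac1N)u+\frac1Nu^*$ satisfies $v-v^*=\frac\sigma N(p-p^*)$. Using convexity twice,
\begin{equation}\label{low}
F(v)-\frac\sigma Ng^\top(p-p^*)\leq F(v^*)\leq F(u)-\frac{F(u)-F^*}{N}<F(u)-\frac{\Delta}{4N}.
\end{equation}
Combining \eqref{high} and \eqref{low} with the arithmetic--geometric mean inequality,
\[
\sigma g^\top(p-p^*)>\frac\Delta8+\frac N4g^\top Q^{-1}g
\geq\sqrt{\frac{\Delta N}8\,g^\top Q^{-1}g}\geq\sigma\sqrt{g^\top C^*g}.
\]
The last step uses $2N^2\sigma^2=\Delta N/8$ and $Q^{-1}\succeq\bar Q^{-1}$. This is the admissibility condition for the cut.

Strong convexity gives $\|u^*-u_0\|^2\leq2\Delta$, so $\|p^*\|^2\leq32N$. We have $C^*\preceq I$, and $-\ln\det C^*\leq6N\ln2$ by Lemma \ref{metric}. Therefore $\Phi(p^*,C^*)\leq16N+3N\ln2\leq19N$.
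\end{proof}

The last lemma bounds the cost of one trial.

\begin{lem}\label{work}
A trial makes $O(N)$ evaluations. It can be implemented deterministically with $O(dN^2)+N^{O(1)}$ further operations and $O(dN)+N^{O(1)}$ stored numbers.
\end{lem}

\begin{proof}
A descent step lowers $F(u)$ by at least $\Delta/(8N)$, so there are at most $8N$ of them. With the limits on metric steps and cuts, line 3 is executed at most $204N+1$ times. Each execution needs at most two evaluations, and one more gives $F(u_0)$.

Let $E$ be the span of the gradients computed so far in the trial, and let $r=\dim E=O(N)$. We maintain an orthonormal basis of $E$ at cost $O(dN)$ per evaluation. The range of $Q-2N^2I$ lies in $E$, so all operations with $Q$ take place in these coordinates.

Let $\Pi$ be the orthogonal projection onto $E$. All normals of $\cP$ lie in $E$. Replacing $(p,C)$ by $(\Pi p,\Pi C\Pi+I-\Pi)$ therefore preserves admissibility. It does not increase $\Phi$, by Fischer's determinant inequality and $t-1-\ln t\geq0$. So centering is a problem in $E$. With $C=S^2$, $S\succ0$, and unit normals $a_j$, it is the convex program
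\[
\min_{p,S}~\tfrac12\big(\|p\|^2+\tr S^2-r\big)-\ln\det S\qquad\text{s.t.}\quad a_j^\top p+\|Sa_j\|\leq\gamma_j ,
\]
which has $O(N^2)$ variables and $O(N)$ constraints.

Suppose that $\Phi^*(\cP)\leq20N$. An eigenvalue $\mu$ of $S$ contributes $\frac12(\mu^2-1)-\ln\mu\geq\frac12(\mu-1)^2$ to the objective. On the sublevel set $\Phi\leq20N$ we thus have $\|p\|\leq\sqrt{40N}$ and $e^{-21N}\leq\mu\leq1+\sqrt{40N}$. So an optimum exists and has norm $O(N)$. Multiply its $S$ by $1-1/(400r)$. This raises the objective by at most $0.005$ and gives every constraint a slack of at least $e^{-21N}/(400r)$. Near the new point the constraints are $2$-Lipschitz and the objective is $e^{O(N)}$-Lipschitz. Hence a ball of radius $e^{-O(N)}$ around it consists of feasible points with value at most $\Phi^*(\cP)+0.01$. By the usual volume argument, the ellipsoid method \cite{NY} finds a feasible point of this quality within a fixed budget of $N^{O(1)}$ operations.

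To make a centering call, run the ellipsoid method with this budget. If it finds a feasible point with value at most $19N+0.01$, return the best one found. In this case $\Phi^*(\cP)\leq20N$, so that point is accurate to $0.01$. Otherwise, the preceding paragraph shows that the report $\Phi^*(\cP)>19N$ is correct.
\end{proof}

We can now state the general theorem.

\begin{thm}\label{main}
Let $F$ satisfy \eqref{class}, and let $F(u_0)-F^*\leq\Delta$. Without knowledge of $H$, Algorithm \ref{alg} returns a point with error at most $\Delta/4$ after $O(N(H))$ evaluations. It uses $O(dN(H)^2)+(2N(H))^{O(1)}$ further operations and stores $O(dN(H))+(2N(H))^{O(1)}$ numbers. Moreover,

\noindent
(i) $N(H)\leq\max\{\sqrt{\lambda_{k+1}},\,k\ln\lambda_1\}$ for every $k=0,\ldots,d$;

\noindent
(ii) $N(H)\leq\max\{1,\,(\tr(H-I))^{1/3}\}$.
\end{thm}

\begin{proof}
A return in line 3 gives the minimizer. At a return in line 6, Lemma \ref{cut} gives $\Phi^*(\cP)\geq0.1(190N+1)>19N$. The same inequality $\Phi^*(\cP)>19N$ holds at a return in line 7. In both cases the trial has made at most $6N$ metric steps, so Lemma \ref{deep} forces $F(u)-F^*\leq\Delta/4$.

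By Lemma \ref{metric}, the last trial has $N<2N(H)$. The values of $N$ over all trials therefore sum to less than $4N(H)$, and Lemma \ref{work} gives the costs.

For (i), if $N^2\geq\lambda_{k+1}$, the sum in \eqref{NH} has at most $k$ nonzero terms, each at most $\ln\lambda_1$. For (ii), note that $\ln_+(\lambda/N^2)\leq(\lambda-1)/N^2$ for $\lambda,N\geq1$. So the sum is at most $\tr(H-I)/N^2$.
\end{proof}

With $k=0$, part (i) is the rate of Nesterov's method. With $k=d$, it is a cutting-plane rate. The intermediate values can be much smaller than both. Part (ii) shows, for example, that $O((1+cM^2)^{1/3})$ evaluations reduce the error bound fourfold when the hinge in \eqref{SVMP} is replaced by the logistic loss. Strong convexity can also be dropped.

\begin{cor}\label{convex}
Let $F$ be convex and differentiable, and let it satisfy the upper inequality in \eqref{class} with $H\succeq0$ and $\tr H\leq\tau$. Suppose that $F$ has a minimizer of norm at most $R_0$. Given $\tau$, $R_0$ and $0<\varepsilon<\tau R_0^2/2$, a point with error at most $\varepsilon$ can be found deterministically with $O((\tau R_0^2/\varepsilon)^{1/3})$ evaluations.
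\end{cor}

\begin{proof}
Put $\Delta_t=2^{-t-1}\tau R_0^2$, $\mu_t=\Delta_t/(2R_0^2)$ and $G_t=F+\frac{\mu_t}2\|\cdot\|^2$. We maintain $G_t(u^{(t)})\leq F^*+\Delta_t$, which holds for $u^{(0)}=0$. Since $\min G_t\geq F^*$, we may take $u^{(t+1)}=\text{Reduce}(G_t/\mu_t,u^{(t)},\Delta_t/\mu_t)$. Then
\[
G_{t+1}(u^{(t+1)})\leq G_t(u^{(t+1)})\leq F^*+\frac{\mu_tR_0^2}2+\frac{\Delta_t}4=F^*+\Delta_{t+1}.
\]
The function $G_t/\mu_t$ satisfies \eqref{class} with the matrix $I+H/\mu_t$, and $\tau/\mu_t=2^{t+2}$. So the call costs $O(2^{t/3})$ evaluations. Summing until $\Delta_t\leq\varepsilon$ proves the claim.
\end{proof}

We return to SVM and TWSVM.

\begin{thm}\label{svm}
Consider \eqref{TW} with $c_1\geq0$, $c_2>0$ and vectors of norm at most $M$. Let $0<\varepsilon<c_2^2M^2/2$, and put
\[
T=\kappa^{1/3}+(c_1M^2)^{1/3}\log_2\kappa,\qquad\kappa=c_2^2M^2/\varepsilon .
\]
After $O(T)$ passes, ACTSVM outputs a point $u$ with $f(u)-f^*\leq\varepsilon$. It uses $O(T\,\nnz+dT^2)+T^{O(1)}$ operations and stores $O(dT)+T^{O(1)}$ numbers. The output is the same for all orders of the samples within the passes. In particular, \eqref{SVMP} is solved in $O((c^2M^2/\varepsilon)^{1/3})$ passes.
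\end{thm}

\begin{proof}
We show by induction that $f(u^{(t)})-f^*\leq\delta_t$. For $t=0$, strong convexity gives $f(0)-f^*\leq\frac12\|\nabla f(0)\|^2\leq\delta_0$. By \eqref{sandwich} and \eqref{outer},
\[
f-\delta_t/5\leq F_{\nu_t}\leq f .
\]
If the claim holds for $t$, then $F_{\nu_t}(u^{(t)})-\min F_{\nu_t}\leq6\delta_t/5$, so the call in \eqref{outer} is valid. Theorem \ref{main} gives
\[
f(u^{(t+1)})-f^*\leq\frac14\cdot\frac{6\delta_t}5+\frac{\delta_t}5=\delta_{t+1}.
\]

By \eqref{Hnu}, the matrix of this call has $\tr(H-I)\leq c_1M^2+5\cdot2^t$. The call therefore takes $O((c_1M^2)^{1/3}+2^{t/3})$ passes. There are $\lceil\log_2(\kappa/2)\rceil\leq\log_2\kappa$ calls, so the total is $O(T)$. A pass costs $O(\nnz+d)$ operations, and Theorem \ref{main} bounds the other costs. Finally, the data enter only through values and gradients of the functions $F_{\nu_t}$, which do not depend on the order of the samples.
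\end{proof}

In the following, we show that the exponent is optimal in a class of methods that is wider than first-order methods. An \emph{aggregate method of width $P$} is a deterministic algorithm that keeps a matrix $W$, initially empty. Before each pass it appends at most $P$ columns to $W$ and chooses finitely many real functions $\psi$. For each of them it receives
\[
\sum\psi(W^\top z,y)\qquad\text{and}\qquad\sum\psi(W^\top z,y)\,z ,
\]
summed over the sample vectors $z$ with labels $y$. It has no other access to the data, but its computation and storage are unlimited. This allows any smoothing of the loss. It also allows dual variables that are updated from each sample's past margins by a common rule. ACTSVM has width $1$.

The two lower bounds use hidden chains in the manner of Nemirovski and Yudin \cite{NY}; see \cite{KS} for a related bound on linear separation.

\begin{thm}\label{lowsvm}
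Let $T\geq1$ be an integer and $d\geq(P+2)T+2$. Consider an aggregate method of width $P$ that makes $T$ passes and outputs $\hat u$.

\noindent
(i) If $cM^2\geq4$, there is an instance of \eqref{SVMP} in $R^d$, with samples of norm at most $M$, on which
\begin{equation}\label{LB}
f(\hat u)-f^*\geq\min\Big\{\frac c8,~\frac{c^2M^2}{512\,T^3}\Big\}.
\end{equation}

\noindent
(ii) If $M^2\geq2$ and $c_2\geq2(1+c_1)$, there is a TWSVM instance \eqref{TW}, with vectors of norm at most $M$ and last coordinate $1$, on which \eqref{LB} holds with $c=2(1+c_1)$.
\end{thm}

\begin{proof}
(i) Put $\alpha=\sqrt{2/c}$ and $\beta=M/2$. For orthonormal vectors $e_0,\ldots,e_{2T}$ and $e_{2T+1}=0$, let
\[
\zeta_j=\alpha e_0+\beta(e_j-e_{j+1}),\qquad j=1,\ldots,2T .
\]
Then $\|\zeta_j\|^2\leq2/c+M^2/2\leq M^2$. The data are the labeled samples $(\zeta_j,+1)$ and $(-\zeta_j,-1)$, so
\[
f(u)=\frac12\|u\|^2+\frac c{2T}\sum_{j=1}^{2T}(1-u^\top\zeta_j)_+ .
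\]

Fix $e_0$. Once the method has chosen $W$ for pass $k$, choose $e_k$ orthogonal to $e_0,\ldots,e_{k-1}$ and to the columns of $W$. All later $e_j$ will be orthogonal to these columns too. Thus $W^\top\zeta_j=\alpha W^\top e_0$ for every $j\geq k$, and within each class these samples receive the same weight $\psi$. Their sum telescopes:
\[
\sum_{j\geq k}\zeta_j=(2T-k+1)\alpha e_0+\beta e_k .
\]
The vectors $\zeta_j$ with $j<k$ involve only $e_0,\ldots,e_k$. So the answers in pass $k$ are determined by $e_0,\ldots,e_k$, and they are consistent with all later choices. After the output, choose $e_{T+1},\ldots,e_{2T}$ orthogonal to the earlier $e_j$, to the columns of $W$, and to $\hat u$. The bound on $d$ makes all these choices possible.

Let $t=\hat u^\top e_0$. Then $\hat u^\top\zeta_j=\alpha t$ for $j>T$. As $c/2=1/\alpha^2$,
\[
f(\hat u)\geq\frac{t^2}2+\frac{(1-\alpha t)_+}{\alpha^2}\geq\frac1{2\alpha^2}=\frac c4 .
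\]
Now let $\xi=\sum_{j=1}^{2T}(2T+1-j)e_j$ and $V=\|\xi\|^2\leq8T^3$. We have $\xi^\top\zeta_j=\beta$ for all $j$. The point
\[
\bar u=\frac{\alpha e_0+(\beta/V)\xi}{\alpha^2+\beta^2/V}
\]
therefore has $\bar u^\top\zeta_j=1$ for all $j$, and
\[
f(\bar u)=\frac1{2(\alpha^2+\beta^2/V)}=\frac{c}{4(1+\omega)},\qquad\omega=\frac{cM^2}{8V}\geq\frac{cM^2}{64T^3}.
\]
Hence $f(\hat u)-f^*\geq\frac c4\cdot\frac\omega{1+\omega}\geq\frac c8\min\{1,\omega\}$, which gives \eqref{LB}.

(ii) Take $e_0=(0,\ldots,0,-1)^\top$. Let every positive vector be $-e_0$, and let $\hat z_j=-e_0-\beta(e_j-e_{j+1})$ for $j=1,\ldots,2T$. These vectors have last coordinate $1$ and squared norm at most $1+M^2/2\leq M^2$. Choose the $e_j$ as in (i). If $c_2=2(1+c_1)$, multiplying the $e_0$-coordinate of $u$ by $\sqrt{1+c_1}$ turns \eqref{TW} into the objective of (i) with $c=c_2$. So the same two estimates hold. A larger $c_2$ cannot lower the value at any point, and it leaves the value at the comparison point unchanged, because its hinge losses vanish.
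\end{proof}

For $cM^2\geq4$ and $\varepsilon<c/8$, error $\varepsilon$ in \eqref{SVMP} thus requires $T\geq\kappa^{1/3}/8$ in high dimension. Together with Theorem \ref{svm}, the dimension-free pass complexity of aggregate methods is $\Theta(\kappa^{1/3})$, with no logarithmic gap.

Finally, Theorem \ref{main} is nearly optimal for each spectrum separately.

\begin{thm}\label{lowspec}
Fix $\lambda_1\geq\cdots\geq\lambda_d\geq1$, and let $k$ be the largest index with $\lambda_k\geq k^2$. Every $H$ with this spectrum has $N(H)\leq\max\{k+1,k\ln\lambda_1\}$. If $k\geq4$, then for every deterministic method making at most $k/4$ evaluations there is an $F$, satisfying \eqref{class} for some $H$ with this spectrum, on which the output has error greater than $\Delta/4$. Here $\Delta=F(0)-F^*$ may be given to the method.
\end{thm}

\begin{proof}
The first claim is Theorem \ref{main}(i). For the second, put $T=\lfloor k/4\rfloor$, $J=\lfloor k/2\rfloor\geq T+1$ and $L=(k^2-1)/4$. For orthonormal $e_1,\ldots,e_J$, let
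\[
F(u)=\frac12\|u\|^2-u^\top e_1+\frac L2\sum_{j=1}^{J-1}\big(u^\top(e_j-e_{j+1})\big)^2 .
\]
Its Hessian is at most $k^2I$ on the span of the $e_j$ and equals $I$ on the orthogonal complement. So \eqref{class} holds for any $H$ with the given spectrum whose leading eigenvectors are $e_1,\ldots,e_J$. The number $\Delta=-F^*$ does not depend on the choice of the $e_j$. The point $\frac1J\sum_je_j$ shows that $\Delta\geq1/(2J)\geq1/k$.

For $t\leq T$, choose $e_t$ orthogonal to the first $t$ query points. Choose the remaining $e_j$ orthogonal to all query points and to the output $\hat u$. This is possible since $T+J<d$, and answer $t$ depends only on $e_1,\ldots,e_t$. Put $a=\hat u^\top e_1$. Since $\hat u^\top e_{T+1}=0$, the Cauchy--Schwarz inequality gives
\[
F(\hat u)\geq\frac{La^2}{2T}-a\geq-\frac T{2L}\geq-\frac k{2(k^2-1)}>-\frac3{4k}\geq-\frac{3\Delta}4 .\qedhere
\]
\end{proof}

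\section{Comparisons}
This paper is theoretical and reports no experiments. Table \ref{tab} collects dimension-free sure guarantees for \eqref{SVMP}, where $\tilde O$ hides logarithms.

\begin{table}[htb]
\caption{Deterministic solvers for \eqref{SVMP}, with $\kappa=c^2M^2/\varepsilon$.}\label{tab}
\centering\small
\begin{tabular}{lll}
\hline
Method & Passes & Per-sample state\\
\hline
Incremental subgradient \cite{NB,LZ} & $\tilde O(\kappa)$ & no\\
Bundle method \cite{BMRM} & $O(\kappa)$ & no\\
Accelerated smoothing \cite{Smoothing,AH} & $O(\kappa^{1/2})$ & no\\
Matrix-game approach$^\dag$ \cite{KOS1,KOS2} & $\tilde O(\kappa^{1/3})$ & yes\\
ACTSVM (Theorem \ref{svm}) & $O(\kappa^{1/3})$ & no\\
\hline
Aggregate methods$^\sharp$ (Theorem \ref{lowsvm}) & $\geq\kappa^{1/3}/8$ & \\
\hline
\end{tabular}

\smallskip
$^\dag$Rate for bilinear games, expressed in our scaling.\\
$^\sharp$For $cM^2\geq4$, $\varepsilon<c/8$ and high dimension.
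\end{table}

For fixed dimension and accuracy, the auxiliary work of ACTSVM does not grow with $m$. On sufficiently large datasets its running time for \eqref{SVMP} is therefore $O(\kappa^{1/3}\nnz)$, against $O(\kappa^{1/2}\nnz)$ for accelerated smoothing. If the samples are divided arbitrarily among machines, a pass is one round in which each machine receives and sends $O(d)$ numbers.

Three limitations should be noted. First, the constants and the polynomial cost of centering are large, and we have not analyzed rounding errors. Second, ACTSVM stores $O(T)$ vectors, whereas SGTSVM stores a constant number. Third, the lower bound does not cover methods that pick out individual samples. In particular, when a probabilistic guarantee is acceptable and $m$ is large, the $\tilde O(\kappa)$ single-sample steps of PEGASOS remain cheaper.

\section{Conclusion}
For samples of bounded norm, SVM and TWSVM can be trained with a sure error of order $1/T^3$ after $T$ passes, with no per-sample state and no dependence on the order of the data. This rate is optimal for deterministic aggregate methods under the conditions of Theorem \ref{lowsvm}. The underlying fact is that a first-order method needs to pay only a logarithmic price for each large eigenvalue of a curvature bound, even when the Hessian itself changes abruptly. It remains open whether the same rate is possible with $O(d)$ storage, and whether a cheap update can replace the centering problem.

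\end{document}
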